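\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{Optimal Filtering for Interacting Particle Systems without Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider linear filtering for a stochastic differential equation with interaction when the observer sees the mass distribution of the measurements, but not which particle produced which measurement. The noise coefficients are assumed to be time independent and to have exponential moments. For nondegenerate measurements we give a necessary and sufficient condition for the unlabelled and the labelled observations to generate the same filtration. Under a separation condition on the measurement noise, a second criterion decides whether this holds for all signals, degenerate ones included. Each criterion holds either for almost every noise covariance or for none. For nondegenerate measurements that are fully excited by the signal, the loss of the labels increases the optimal mean square error exactly when the first criterion fails.
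\end{abstract}

\section{Introduction}

A stochastic differential equation with interaction, in the sense of Dorogovtsev \cite{D03,D23}, starts a particle $x(u,\cdot)$ from every point $u\in\R^n$ and lets its coefficients depend on the mass distribution $\mu_t=\mu_0\circ x(\cdot,t)^{-1}$. Dorogovtsev, Han, Hlyniana and Li \cite{DHHL} posed a filtering problem for the linear equation of this kind. Every particle has a measurement $y(u,t)$, and all measurements share one noise. They derived necessary conditions for the best gain in a class of filters of Kalman--Bucy type \cite{KB}. These filters feed $y(u,\cdot)$ into the estimate of the particle with the same label $u$.

An observer who films a continuum of identical particles does not see the labels. What is visible is the \emph{cloud}
\[
\nu_t=\mu_0\circ y(\cdot,t)^{-1}.
\]
Does this observer lose anything? A single cloud may say little about the field $y(\cdot,t)$, but the motion of the cloud can say much more.

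Filtering from pooled observations of independent agents is studied in \cite{KTCM}, and filtering from observed statistics in \cite{BCSS}. Zeng et al.\ \cite{ZWEA} recover the initial distribution of a deterministic linear ensemble from its output distributions by tomographic arguments. The use of quadratic variation as an extra observation is a known device in filtering \cite{JL,CKX}. On the theoretical side, Yor \cite{Yor} studied the filtrations of quadratic functionals of a multidimensional Brownian motion, and Goswami and Rao \cite{GR} those of polynomials of a one-dimensional one. Polynomial algebras closed under $(p,q)\mapsto\nabla p\cdot\nabla q$ appear in the work of Mendes and Radeschi \cite{MR} on Riemannian foliations. We use these ideas, but we know of no earlier treatment of the question above.

We work with the model of \cite{DHHL}, with time independent noise coefficients that have exponential moments. We say that the labels can be dropped if $\nu$ and $y$ generate the same filtration. The results are as follows.
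\begin{itemize}
\item For nondegenerate measurements there are exactly three obstructions to dropping the labels: a rank defect, a mirror symmetry, and a symmetry of the initial state (Theorem \ref{nondeg}). They do not depend on the dynamics of the signal. A rank defect can occur although the symmetry group is finite (Example \ref{oct}).
\item For degenerate measurements the cloud also depends on a hidden process of finite variation. If the measurement noise separates the labels, a second criterion is necessary and sufficient for dropping the labels for all signals (Theorem \ref{all}).
\item Each criterion holds for almost every covariance of the measurement noise, apart from two explicit cases in which it holds for none (Theorem \ref{generic}).
\item On the line, let the measurements be nondegenerate, the measurement noise Lipschitz, and $\mu_0$ atomless and supported on an interval. Then we list all the models in which labels are lost (Theorem \ref{line}) and find the optimal unlabelled filter (Theorem \ref{filter}).
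\end{itemize}
We do not classify the individual degenerate signals for which the labels are lost.

Section 2 states the problem. Section 3 turns it into the reconstruction of a Brownian path from polynomials. Section 4 proves the criteria. Section 5 treats the optimal filter and its error, and ends with examples.

\section{Dynamics and filtering problem without labels}

For $u\in\R^n$ and $t\in[0,T]$, the state and the measurement are the $\R^n$-valued processes given by
\begin{align*}
dx(u,t)&=\big(A(t)x(u,t)+B(t)\bar x_t\big)dt+\sigma(u)dW(t), & x(u,0)&=u,\\
dy(u,t)&=\big(C(t)x(u,t)+D(t)\bar x_t\big)dt+\gamma(u)dV(t), & y(u,0)&=u.
\end{align*}
Here $\bar x_t=\int x(u,t)\mu_0(du)$, and $V$ takes values in $\R^d$. We call $(A,B,C,D,\sigma)$ the \emph{signal}. The fields $x_t=x(\cdot,t)$ and $y_t=y(\cdot,t)$ are regarded as elements of $L^2=L^2(\mu_0;\R^n)$. We write $\id$ for the field $u\mapsto u$, and a prime denotes the transpose.

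Let $\F^\nu_t\subset\F^y_t$ be the completed filtrations of $\nu$ and $y$. The best filters with and without labels, and their costs, are
\[
z^y_t=\E[x_t\mid\F^y_t],\qquad z^\nu_t=\E[x_t\mid\F^\nu_t],\qquad
J^\bullet=\int_0^T\E\|x_t-z_t^\bullet\|_{L^2}^2\,dt .
\]
We say that \emph{the labels can be dropped} if $\F^\nu_t=\F^y_t$ for all $t\in[0,T]$. In that case every labelled filter, including those of \cite{DHHL}, can be computed from the cloud.

\section{Reformulation as a reconstruction problem}

The following assumptions are in force throughout.
\begin{enumerate}
\item[(A1)] $W$ and $V$ are independent Brownian motions with positive definite covariance matrices $Q$ and $Q_0$. The matrices $A,B,C,D$ are bounded and measurable.
\item[(A2)] $\int\exp\{\varepsilon(|u|+\|\sigma(u)\|+\|\gamma(u)\|)\}\mu_0(du)<\infty$ for some $\varepsilon>0$.
\item[(A3)] The matrix $N=\int\gamma(u)'\gamma(u)\mu_0(du)$ is invertible.
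\end{enumerate}
Assumption (A3) only removes redundant components of $V$.

The field $x_t$ stays in the finite-dimensional space $\mathcal X$ spanned by the constants and the fields $Mu$ and $M\sigma(u)v$, where $M$ is a matrix and $v$ a vector. Let $\G=\{\gamma a:a\in\R^d\}$, and let $\mathcal Z$ be the orthogonal complement of $\G$ in $\mathcal X+\G\subset L^2$. Then
\begin{equation}\label{dec}
y_t=\zeta_t+\gamma\eta_t,\qquad \zeta_t\in\mathcal Z,\qquad
\eta_t=a_0+\int_0^th_s\,ds+V(t).
\end{equation}
Here $\gamma h_t$ is the projection of $C(t)x_t+D(t)\bar x_t$ onto $\G$, and $\zeta$ is absolutely continuous. The initial values are given by $\id=\zeta_0+\gamma a_0$, so they depend only on $\mu_0$ and $\gamma$.

The pair $(\zeta,\eta)$ generates $\F^y$. Conditioning on $W$ and using the Cameron--Martin theorem, we see that the law of $(W,\eta)$ is equivalent to the law of $(W,a_0+V)$.

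Two further conditions will be imposed only where stated.
\begin{enumerate}
\item[(N)] \emph{Nondegeneracy.} $\zeta_t=\zeta_0$ for all $t$. That is, the drift of $y$ lies in the range $\G$ of the noise.
\item[(S)] \emph{Separation.} There is a basis $\xi_1,\dots,\xi_n$ of $\R^n$ such that each map $u\mapsto\gamma(u)'\xi_i$ is injective on a Borel set of full $\mu_0$-measure.
\end{enumerate}
Under (N) the labelled problem is a nonsingular Kalman--Bucy problem. Condition (S) does not involve the signal.

For $\zeta\in\mathcal Z$ and $a\in\R^d$ put
\[
\pi_\zeta(a)=\mu_0\circ(\zeta+\gamma a)^{-1},\qquad
p_\alpha(\zeta,a)=\int\big(\zeta(u)+\gamma(u)a\big)^\alpha\mu_0(du),
\]
where $\alpha$ is a multi-index. Thus $\nu_t=\pi_{\zeta_t}(\eta_t)$. The moments $p_\alpha$ are polynomials, and by (A2) they determine $\pi_\zeta(a)$. The second moment is
\[
p_*(\zeta,a)=\|\zeta\|^2_{L^2}+a'Na.
\]

\begin{definition}
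Let $\B$ be the smallest algebra of polynomials on $\mathcal Z\times\R^d$ that contains all $p_\alpha$ and is closed under the bracket
\[
\{p,q\}=(\nabla_ap)'Q_0\nabla_aq .
\]
For fixed $\zeta$ let $\A(\zeta)=\{p(\zeta,\cdot):p\in\B\}$, and define
\begin{align*}
r(\zeta)&=\max_a\ \dim\operatorname{span}\{\nabla p(a):p\in\A(\zeta)\},\\
G(\zeta)&=\{g\in GL(d):\ gQ_0g'=Q_0,\ \pi_\zeta\circ g=\pi_\zeta\},\\
G_*&=\{g\in G(\zeta_0):\ ga_0=a_0\}.
\end{align*}
An element of $G(\zeta)$ whose fixed set is a hyperplane is called a \emph{reflection}, and the hyperplane is called a \emph{mirror}.
\end{definition}

The group $G(\zeta)$ is compact and preserves every element of $\A(\zeta)$. The terms of degree $|\alpha|$ in $a$ of $p_\alpha(\zeta,a)$ form $p_\alpha(0,a)$, so
\begin{equation}\label{incl}
G(\zeta)\subset G(0).
\end{equation}

A linear change of the variable $a$ preserves the ranks and conjugates the groups. We therefore take $Q_0=I$ in all proofs except that of Theorem \ref{generic}. We shall use the Lusin--Souslin theorem \cite[Theorem 15.1]{Kechris}: an injective Borel map between standard Borel spaces has a Borel image and a Borel inverse. It applies to the values of elements of $\B$, because $\B$ has a countable basis.

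\begin{lemma}\label{obs}
(a) For $p\in\B$, the process $p(\zeta_t,\eta_t)$ is $\F^\nu_t$-adapted.

(b) $\A(0)\subset\B$, where the elements of $\A(0)$ are viewed as functions that do not depend on $\zeta$.
\end{lemma}

\begin{proof}
(a) The polynomials with this property form an algebra that contains the $p_\alpha$. Let $p$ and $q$ be two of them. Since $\zeta$ has finite variation, the covariation of the two processes is $\int_0^t\{p,q\}(\zeta_s,\eta_s)ds$. It is adapted, being a limit in probability of sums of products of increments. Its left derivative is then adapted too.

(b) We have $\{p_*,p_*\}=4a'N^2a$ and $\{p_*,a'N^ka\}=4a'N^{k+1}a$. Since $N$ is positive definite, $I$ is a linear combination of $N^2,N^3,\dots$. Hence $|a|^2\in\B$.

The bracket with $|a|^2$ is twice the Euler operator $a\cdot\nabla_a$. So $\B$ contains the components of its elements that are homogeneous in $a$. In particular it contains every $p_\alpha(0,a)$, and these generate $\A(0)$ under sums, products and brackets.
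\end{proof}

Part (b) says that the observer can subtract the hidden part $\zeta_t$ of the field without knowing it. The cloud of $\gamma\eta_t$ is always observed.

For fixed $\zeta$ and $r=r(\zeta)$, choose $F=(p_1,\dots,p_r)$ with $p_i\in\A(\zeta)$ whose gradients are independent at some point. Put
\[
M=DF\,DF'=(\{p_i,p_j\})_{i,j},\qquad \delta=\det M.
\]
Then $\delta$ is a nonzero polynomial in $\A(\zeta)$.

\begin{lemma}\label{fibre}
Let $r(\zeta)=d$ and $\delta(a)\ne0$. Then $G(\zeta)$ is finite, and the following hold.

(a) If $p(a)=p(b)$ for all $p\in\A(\zeta)$, then $b\in G(\zeta)a$.

(b) Let $\zeta=0$. If $p(\zeta^1,a)=p(\zeta^2,b)$ for all $p\in\B$, then there is $g\in G(0)$ with $b=ga$ and $\pi_{\zeta^2}\circ g=\pi_{\zeta^1}$.
\end{lemma}

\begin{proof}
The map $F$ is injective near $a$, and $F\circ g=F$ for $g\in G(\zeta)$. So an element of $G(\zeta)$ close to $I$ equals $I$. A compact discrete group is finite.

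We prove (a) and (b) together. In (a) let $\mathcal C=\A(\zeta)$ and $\zeta^1=\zeta^2=\zeta$. In (b) let $\mathcal C=\B$. In both cases $\mathcal C$ contains the entries of $F$ and $M$, by Lemma \ref{obs}(b) in the second case. Hence $F(b)=F(a)$ and $\delta(b)\ne0$.

So $F$ is an analytic coordinate system near $a$ and near $b$. The partial derivatives in these coordinates are
\[
\frac{\partial p}{\partial F_i}=\sum_j(M^{-1})_{ij}\{p_j,p\}.
\]
They map the ring $\mathcal C[1/\delta]$ into itself, and every element of this ring takes the same value at $(\zeta^1,a)$ and at $(\zeta^2,b)$. Thus, for $p\in\mathcal C$, the functions $p(\zeta^1,\cdot)$ near $a$ and $p(\zeta^2,\cdot)$ near $b$ have the same Taylor series in the coordinates $F$.

Let $\phi$ be the local analytic map with $\phi(a)=b$ and $F\circ\phi=F$. We have shown that
\begin{equation}\label{match}
p(\zeta^2,\phi(\cdot))=p(\zeta^1,\cdot)\quad\text{near }a,\qquad p\in\mathcal C.
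\end{equation}
In particular $M\circ\phi=M$. Since $DF=(DF\circ\phi)D\phi$, this gives $D\phi\,D\phi'=I$. Hence $\phi$ is the restriction of a Euclidean motion $g$.

Now \eqref{match} is an identity between polynomials, so it holds on all of $\R^d$ with $g$ in place of $\phi$. Taking $p=p_*$ and comparing the points of minimum gives $g(0)=0$. Taking $p=p_\alpha$ gives $\pi_{\zeta^2}\circ g=\pi_{\zeta^1}$. In case (b), taking $p\in\A(0)$ gives $g\in G(0)$.
\end{proof}

Suppose that $r(\zeta)=d$. Call a continuous path $w$ on $[0,t]$ \emph{good} if $\delta(w_s)\ne0$ for rational $s\in(0,t]$, and $gw_s\neq w_s$ for all $s\in(0,t]$ and all $g\in G(\zeta)\setminus\{I\}$. Subspaces of codimension at least two are polar. So almost every Brownian path that meets no mirror is good. Good paths have the following property:
\begin{equation}\label{rigid}
\begin{gathered}
\text{if $w$ is good, $\tilde w$ is continuous and $\tilde w_s\in G(\zeta)w_s$ for rational $s>0$,}\\
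\text{then $\tilde w=gw$ for a single $g\in G(\zeta)$.}
\end{gathered}
\end{equation}
Indeed, the finitely many sets $\{s\in(0,t]:\tilde w_s=gw_s\}$ are closed in $(0,t]$ and disjoint, and by continuity they cover this interval.

\begin{lemma}\label{path}
Fix $\zeta$ and $t>0$. Let $w$ be a Brownian motion on $[0,t]$ with covariance $Q_0$, started at $c\in\R^d$. Let $\mathcal C_t$ be the completed $\sigma$-field generated by $\pi_\zeta(w_s)$, $s\le t$. Say that $w$ is \emph{lost} on an event $E$ if $\mathbb P(E\cap\{\Theta=w\})=0$ for every $\mathcal C_t$-measurable random path $\Theta$.

(a) If $r(\zeta)<d$, then $w$ is lost on the whole probability space.

(b) Let $r(\zeta)=d$, and let $\tau$ be the first time at which $w$ is on a mirror. Then $w$ is lost on $\{\tau<t\}$. On $\{\tau>t\}$, the conditional law of $w$ given $\mathcal C_t$ is uniform on the distinct paths $gw$, where $g\in G(\zeta)$ and $gc=c$.
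\end{lemma}

\begin{proof}
(a) Let $r=r(\zeta)$. On $\{\delta\neq0\}$, the gradient of every $p\in\A(\zeta)$ lies in the span of $\nabla p_1,\dots,\nabla p_r$, by the maximality of $r$. So this set is covered by countably many relatively compact open sets $U$ with the following properties on $\bar U$:
\begin{itemize}
\item $\delta\ne0$, and all elements of $\A(\zeta)$, hence also $\pi_\zeta$, are functions of $F$;
\item $M^{1/2}=\kappa(F)$ with a globally Lipschitz function $\kappa$;
\item there is a smooth unit vector field $e$ with $DF\,e=0$.
\end{itemize}
It suffices to take small boxes in charts whose first $r$ coordinates are $F$.

Almost surely $\delta(w_t)\ne0$, so $w([s,t])\subset U$ for one of these sets and some rational $s<t$. It is therefore enough to fix $U$ and $s$ and to prove that $w$ is lost on $E=\{w([s,t])\subset U\}$.

Let $\theta$ be the first time after $s$ at which $w\notin U$, with $\theta=s$ if $w_s\notin U$. Put $b=-\frac12DF'M^{-1}\Delta F$, which is bounded on $\bar U$. By Girsanov's theorem there is an equivalent measure under which
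\[
\hat w=w-\int_0^\cdot\mathbf 1_{[s,\theta)}(v)\,b(w_v)\,dv
\]
is a Brownian motion. By It\^o's formula, $dF(w)=DF(w)\,d\hat w$ on $[s,\theta]$.

The rows of $M^{-1/2}DF$ together with $e'$ are $r+1$ orthonormal vectors. Integrate them against $d\hat w$ from time $s$ until $\theta$, and use $r+1$ fixed orthonormal vectors after $\theta$. By L\'evy's theorem this gives a Brownian motion $(\beta,\beta^\perp)$ in $\R^r\times\R$, started at time $s$ and independent of $w|_{[0,s]}$.

Until $\theta$, the process $F(w)$ solves $dX=\kappa(X)d\beta$. By pathwise uniqueness it coincides on $E$ with the strong solution started from $F(w_s)$. Hence, on $E$, the whole observed path is a function of $(w|_{[0,s]},\beta)$, and so is $\Theta$.

The variable $\beta_t^\perp$ is almost surely a Borel function of $w$. Thus on $E\cap\{\Theta=w\}$ it equals a function of $(w|_{[0,s]},\beta)$. It is independent of this pair and has a density, so that event is null.

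(b) Fix a mirror, and let $\beta$ be the signed distance from $w$ to it. The observed path is determined by $|\beta|$ and the projection of $w$ onto the mirror. Given these two processes, the signs of the excursions of $\beta$ from zero are independent and fair \cite[Chapter XII]{RY}. If $\beta$ vanishes before $t$, it almost surely completes infinitely many excursions before $t$. So $w$ is lost on that event. There are finitely many mirrors, and the first assertion follows.

The proof of Lemma \ref{obs}(a) applies to $w$. Together with Lemma \ref{fibre}(a), it shows that $\mathcal C_t$ is generated by the orbits $G(\zeta)w_s$, $s\le t$. The union of the mirrors is invariant, so $\{\tau>t\}\in\mathcal C_t$.

By \eqref{rigid}, two good paths from $c$ have the same orbits exactly when they differ by an element $g$ with $gc=c$. Thus, on $\{\tau>t\}$ and up to null sets, $\mathcal C_t$ consists of the events invariant under the stabilizer of $c$. This finite group preserves the law of $w$ and acts freely on good paths. The second assertion follows.
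\end{proof}

\section{When the labels can be dropped}

\begin{theorem}\label{nondeg}
Assume (N). The labels can be dropped if and only if
\begin{equation}\label{C1}
r(\zeta_0)=d,\qquad G(\zeta_0)\text{ contains no reflection},\qquad G_*=\{I\}.
\end{equation}
If \eqref{C1} fails, then $\F^\nu_t\ne\F^y_t$ for every $t>0$.
\end{theorem}

\begin{proof}
Under (N) we have $\nu_t=\pi_{\zeta_0}(\eta_t)$, and $\eta$ generates $\F^y$. Equality of completed $\sigma$-fields is not affected by an equivalent change of measure, so we may take $\eta$ to be a Brownian motion from $a_0$. Now apply Lemma \ref{path}. If there is a mirror, then $\mathbb P(\tau<t)>0$ for every $t>0$. If there is none, then $\tau=\infty$.
\end{proof}

Without (N), the map from $\eta_t$ to $\nu_t$ is random and unknown to the observer. Lemma \ref{obs}(b) allows us to recover $\eta$ first and $\zeta$ afterwards.

\begin{theorem}\label{all}
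Assume (S). The labels can be dropped for every signal $(A,B,C,D,\sigma)$ if and only if
\begin{equation}\label{C2}
r(0)=d,\qquad G(0)\text{ contains no reflection},\qquad G_*=\{I\}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Sufficiency.} We first show that the family $(\pi_\zeta(a))_{a\in\R^d}$ determines $\zeta$. It gives the law under $\mu_0$ of $\xi_i'\zeta+(\gamma'\xi_i)'a$ for every $a$. By scaling and the continuity of characteristic functions, it gives the joint law of $(\xi_i'\zeta,\gamma'\xi_i)$. It therefore gives the conditional expectation of $\xi_i'\zeta$ as a function of $\gamma'\xi_i$. By (S) this conditional expectation is $\xi_i'\zeta$ itself.

Fix $t>0$. Consider the Borel set of continuous paths $(\zeta,w)$ on $[0,t]$ that start at $(\zeta_0,a_0)$ and for which $w$ is good with respect to $G(0)$. Since $G(0)$ has no mirror, the path \eqref{dec} lies in this set almost surely.

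Suppose that two such paths $(\zeta,w)$ and $(\tilde\zeta,\tilde w)$ give the same values to all $p\in\B$ at all rational times. By Lemma \ref{fibre}(b), for every rational $s\in(0,t]$ there is $g_s\in G(0)$ with
\[
\tilde w_s=g_sw_s,\qquad \pi_{\tilde\zeta_s}\circ g_s=\pi_{\zeta_s}.
\]
By \eqref{rigid}, $\tilde w=gw$ for a single $g$. Since $w$ is good, $g_s=g$ for all these $s$. By continuity of the moments, $\pi_{\tilde\zeta_s}\circ g=\pi_{\zeta_s}$ for all $s\in[0,t]$.

At $s=0$ we obtain $ga_0=a_0$ and $\pi_{\zeta_0}\circ g=\pi_{\zeta_0}$. Hence $g\in G_*$, so $g=I$ and $\tilde w=w$. The first paragraph then gives $\tilde\zeta=\zeta$.

By the Lusin--Souslin theorem, the path of $(\zeta,\eta)$ on $[0,t]$ is almost surely a Borel function of the variables $p(\zeta_s,\eta_s)$ with $p\in\B$ and $s\le t$. These are $\F^\nu_t$-measurable by Lemma \ref{obs}(a).

\emph{Necessity.} If $G_*\ne\{I\}$, take $C=D=0$. Then (N) holds and Theorem \ref{nondeg} applies.

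Suppose instead that one of the first two conditions in \eqref{C2} fails. Take $A=B=D=0$, $\sigma=0$ and $C(t)=-(2/T)\mathbf 1_{\{t<T/2\}}I$. Then
\[
y_t=(1-2t/T)^+\,\id+\gamma V(t).
\]
On $[T/2,T]$ the process $\eta$ is a Brownian motion and $\nu_t=\pi_0(\eta_t)$. Condition on $\eta|_{[0,T/2]}$ and apply Lemma \ref{path} with $\zeta=0$. It shows that $\eta$ is not determined by $\eta|_{[0,T/2]}$ and the later clouds. Hence $\F^\nu_T\ne\F_T^y$.
\end{proof}

If $\id\in\G$, then $\zeta_0=0$ and the two criteria coincide.

Both criteria become simple for a typical noise covariance. Call $\pi_\zeta$ \emph{radial} if $\pi_\zeta(a)$ depends only on $a'Na$. This means that a cloud of this family is determined by its second moment. We also need the condition
\begin{enumerate}
\item[(O)] For some $a$, the fields $\id+\gamma a$ and $\id-\gamma a$ have different laws under $\mu_0$.
\end{enumerate}
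Neither property involves $Q_0$. Comparing second moments shows that (O) fails exactly when $a_0=0$ and $\pi_{\zeta_0}$ is even, that is, when $-I\in G_*$.

\begin{theorem}\label{generic}
Fix $\mu_0$ and $\gamma$.

(a) If (O) holds and $\pi_{\zeta_0}$ is not radial, then for Lebesgue almost every $Q_0$ the labels can be dropped for every signal satisfying (N). Otherwise they can be dropped for no $Q_0$ and no such signal.

(b) Assume (S). If (O) holds and $\pi_0$ is not radial, then for Lebesgue almost every $Q_0$ the labels can be dropped for every signal. Otherwise, for every $Q_0$ there is a signal for which they cannot.
\end{theorem}

\begin{proof}
We now choose coordinates in which $N=I$, and let $Q_0$ vary. Put $\zeta=\zeta_0$ in (a) and $\zeta=0$ in (b).

If $\pi_\zeta$ is radial, then the orthogonal reflection along an eigenvector of $Q_0$ belongs to $G(\zeta)$. If (O) fails, then $-I\in G_*$. In either case the relevant criterion fails for every $Q_0$.

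Now let (O) hold and let $\pi_\zeta$ not be radial. Almost every $Q_0$ has simple spectrum. Let $e_1,\dots,e_d$ be its orthonormal eigenvectors. Repeated brackets with $p_*$ show that $a'Q_0^ka\in\A(\zeta)$ for all $k\ge0$, so $(e_j'a)^2\in\A(\zeta)$ for all $j$. Hence $r(\zeta)=d$. Moreover, every element of $G(\zeta)$ has the form $I-2P_E$, where $P_E$ is the orthogonal projection onto a subspace $E$ spanned by some of the $e_j$.

Let $1\le k\le d-1$. The $k$-dimensional subspaces $E$ with $\pi_\zeta\circ(I-2P_E)=\pi_\zeta$ form a real algebraic subset of the Grassmannian, which does not depend on $Q_0$. This subset is proper. Indeed, two different vectors $a,b$ of equal length are exchanged by $I-2P_E$ whenever $E$ contains $a-b$ and is orthogonal to $a+b$. Such an $E$ exists in dimension $k$. If the subset were the whole Grassmannian, $\pi_\zeta$ would therefore be radial.

A proper algebraic subset of the Grassmannian has invariant measure zero, and Lebesgue measure on symmetric matrices is invariant under orthogonal conjugation. By Fubini's theorem, $G(\zeta)\subset\{I,-I\}$ for almost every $Q_0$.

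For $d\ge2$ the map $-I$ is not a reflection. For $d=1$ it is not in $G(\zeta)$, since $\pi_\zeta$ is not radial. Finally, $G_*\subset G(\zeta)$ by \eqref{incl}, and $-I\notin G_*$ by (O). Thus the criterion holds, and Theorems \ref{nondeg} and \ref{all} finish the proof.
\end{proof}

On the line we can describe the exceptions for every $Q_0$. Let $\mu_0$ be an atomless measure on $\R$ whose support is an interval, and let $\Phi$ be its distribution function. Define the decreasing measure-preserving involution $\iota$ by $\Phi(\iota(u))=1-\Phi(u)$. For a symmetric measure, $\iota(u)=-u$.

\begin{theorem}\label{line}
Let $n=1$, let $\mu_0$ be as above, let $\gamma$ be Lipschitz, and assume (N). Then $r(\zeta_0)=d$ and $G_*=\{I\}$. The labels can be dropped except in the following case. In some linear coordinates in which $V$ is a standard Brownian motion, $\mu_0$-almost everywhere,
\begin{equation}\label{exc}
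\gamma_1=\lambda(\id-\iota)\ \text{ with }\lambda\ne0,\qquad
\gamma_j\circ\iota=\gamma_j\quad(j\ge2).
\end{equation}
In that case $G(\zeta_0)$ consists of $I$ and one reflection. The mirror is first reached when $y_t\circ\iota=y_t$.
\end{theorem}

\begin{proof}
Write $f_a=\zeta_0+\gamma a=\id+\gamma(a-a_0)$. For $a$ near $a_0$ the function $f_a$ is increasing, so it is determined by its law. Thus $\pi_{\zeta_0}$ is injective near $a_0$. If $r(\zeta_0)<d$, then $\pi_{\zeta_0}$ would be constant on a submanifold of positive dimension through each point of the dense set $\{\delta\ne0\}$. Hence $r(\zeta_0)=d$.

Let $g\in G(\zeta_0)$ and put $\varphi=f_{ga_0}$. If $c_1+c_2\ne0$, then
\[
c_1f_{a_0}+c_2f_a=(c_1+c_2)f_b,\qquad
c_1f_{ga_0}+c_2f_{ga}=(c_1+c_2)f_{gb},
\]
where $b=(c_1a_0+c_2a)/(c_1+c_2)$. These two functions have the same law. By the continuity of characteristic functions, the pairs $(\id,f_a)$ and $(\varphi,f_{ga})$ have the same joint law.

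It follows that $\varphi$ preserves $\mu_0$ and that $f_{ga}=f_a\circ\varphi$ almost everywhere. By continuity the last identity holds on the support. Taking $a=g^{-1}a_0$ shows that $\varphi$ is injective there, hence monotone. A monotone measure-preserving map is $\id$ or $\iota$.

If $\varphi=\id$, then $f_{ga}=f_a$ for all $a$, so $g=I$. In particular $G_*=\{I\}$. The only possible other element of $G(\zeta_0)$ is given by $f_{ga}=f_a\circ\iota$.

Suppose that this element is a reflection, and choose orthonormal coordinates in which it changes the sign of $a_1$. Then $\gamma_1$ is odd under $\iota$, while $\zeta_0,\gamma_2,\dots,\gamma_d$ are even. So $\id-\iota=2(a_0)_1\gamma_1$, which gives \eqref{exc}.

Conversely, assume \eqref{exc}. The odd part of $\zeta_0=\id-\gamma a_0$ is a multiple of $\gamma_1$. It vanishes, because $\zeta_0$ is orthogonal to $\gamma_1$. Hence changing the sign of $a_1$ sends $f_a$ to $f_a\circ\iota$, and this is a reflection in $G(\zeta_0)$. Theorem \ref{nondeg} completes the proof.
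\end{proof}

\section{The optimal filter}

In this section we assume (N) and use coordinates with $Q_0=I$. Define linear maps on $\mathcal X$ by
\[
\mathbf A(t)f=A(t)f+B(t)\bar f,\qquad
\mathbf H(t)f=N^{-1}\int\gamma'\big(C(t)f+D(t)\bar f\big)d\mu_0,
\]
where $\bar f=\int f\,d\mu_0$. Then $h_t=\mathbf H(t)x_t$. The labelled filter $z^y=\hat x[\eta]$ is the Kalman--Bucy filter \cite{KB,LS} on $\mathcal X$:
\begin{align*}
d\hat x&=\mathbf A\hat x\,dt+P\mathbf H'\big(d\eta-\mathbf H\hat x\,dt\big), & \hat x_0&=\id,\\
\dot P&=\mathbf AP+P\mathbf A'+\sigma Q\sigma'-P\mathbf H'\mathbf HP, & P(0)&=0.
\end{align*}
Here $\sigma$ is viewed as an operator with values in $\mathcal X$. The density of the law of $\eta|_{[0,t]}$ with respect to Wiener measure from $a_0$ is \cite[Chapter 7]{LS}
\[
\Lambda_t[w]=\exp\Big\{\int_0^t(\mathbf H\hat x[w])'dw-\frac12\int_0^t|\mathbf H\hat x[w]|^2ds\Big\}.
\]

\begin{theorem}\label{filter}
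Assume (N).

(a) If $r(\zeta_0)=d$ and $G(\zeta_0)$ contains no reflection, then
\[
z^\nu_t=\frac{\sum_{g\in G_*}\Lambda_t[g\eta]\,\hat x_t[g\eta]}{\sum_{g\in G_*}\Lambda_t[g\eta]}.
\]

(b) If $r(\zeta_0)=d$ and $G(\zeta_0)$ consists of $I$ and one reflection, then
\[
z^\nu_t=\frac{\E_\epsilon\big(\Lambda_t[\eta^\epsilon]\,\hat x_t[\eta^\epsilon]\big)}{\E_\epsilon\Lambda_t[\eta^\epsilon]}.
\]
Here $\eta^\epsilon$ is obtained by reflecting each excursion of $\eta$ from the mirror independently with probability $1/2$, and $\E_\epsilon$ averages over these choices.

(c) Suppose that the covariance matrix of $h_t$ is nonsingular for almost every $t$. Then $J^\nu=J^y$ if \eqref{C1} holds, and $J^\nu>J^y$ if it fails.
\end{theorem}

Under the assumptions of Theorem \ref{line}, parts (a) and (b) cover all cases.

\begin{proof}
We have $z^\nu_t=\E[\hat x_t[\eta]\mid\F^\nu_t]$. By Bayes' formula, this is the ratio of the conditional expectations of $\Lambda_t\hat x_t$ and $\Lambda_t$ given the cloud under Wiener measure.

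In case (a), the conditional law under Wiener measure is given by Lemma \ref{path}(b). In case (b), the proof of that lemma shows that the cloud generates the same $\sigma$-field as the projection of $\eta$ onto the mirror together with its distance from the mirror. The conditional law is then obtained by resampling the signs of the excursions.

For (c), note that
\[
J^\nu-J^y=\int_0^T\E\|z^y_t-z^\nu_t\|_{L^2}^2\,dt.
\]
This vanishes under \eqref{C1}. Conversely, suppose that it vanishes. Then $\hat x_t$ is $\F^\nu_t$-measurable for almost every $t$, and by continuity for every $t$.

Let $R_t=\mathbf HP\mathbf H'(t)$, the covariance matrix of $h_t-\mathbf H\hat x_t$. If $R_tv=0$, then $v'h_t$ is almost surely both a function of $W$ and a function of $\eta$. These two processes are independent under an equivalent measure, so $v'h_t$ is constant. Hence $R_t$ is invertible for almost every $t$.

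Let $\mathcal I_t=\eta_t-a_0-\int_0^t\mathbf H\hat x\,ds$ be the innovation process. The process
\[
m_t=\hat x_t-\hat x_0-\int_0^t\mathbf A\hat x\,ds=\int_0^tP\mathbf H'\,d\mathcal I
\]
is $\F^\nu_t$-adapted. So are its integrals with deterministic integrands, and
\[
\int_0^t\mathbf 1_{\{\|R_s^{-1}\|\le k\}}R_s^{-1}\mathbf H(s)\,dm_s\longrightarrow\mathcal I_t
\]
in mean square as $k\to\infty$. Thus $\mathcal I$, and then $\eta$, is $\F^\nu_t$-adapted. By Theorem \ref{nondeg}, condition \eqref{C1} holds.
\end{proof}

\begin{example}
Take Example 1 of \cite{DHHL}, in which $n=d=1$, $\sigma(u)=\gamma(u)=u$, and $\mu_0$ is standard normal. Then $y(u,t)=u\eta_t$ with $\eta_0=1$, and $\nu_t$ is the centred normal law with variance $\eta_t^2$.

This is the exceptional case \eqref{exc}. The labels can be recovered until the first zero of $\eta$, and the path is lost afterwards. The optimal filter is given by Theorem \ref{filter}(b). If $C(t)\ne0$ almost everywhere, then $J^\nu>J^y$.
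\end{example}

\begin{example}
Take the same model in dimension $n\ge2$. Thus $\mu_0$ is standard normal on $\R^n$, and $\gamma(u)a=au$ for $a\in\R^{n\times n}$, so that $d=n^2$. Here $\zeta_0=0$, $a_0=I$, and $\pi_0(a)$ is the centred normal law with covariance $aa'$. A cloud of this family carries only $n(n+1)/2$ numbers.

However, $\pi_0$ is not radial and (O) holds. Condition (S) also holds, since $\gamma(u)'\xi=\xi u'$. By Theorem \ref{generic}(b), for almost every $Q_0$ the labels can be dropped for every signal.

The covariance $Q_0=I$ is an exception. For it, $G(0)$ contains all right multiplications by orthogonal matrices, so $r(0)<d$ by Lemma \ref{fibre}.
\end{example}

\begin{example}\label{oct}
The rank condition cannot be replaced by finiteness of the symmetry group. We use the Clifford system of the octonionic Hopf fibration, whose fibres are known not to be the orbits of a group; see \cite{Rad}. It consists of symmetric $16\times16$ matrices $P_0,\dots,P_8$ with $P_iP_j+P_jP_i=2\delta_{ij}I$. They generate the full real matrix algebra.

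Put $M_i=(2I+P_i)^{1/2}$ for $i\le8$, and $M_9=I$. Choose symmetric anticommuting matrices $E_1,\dots,E_{16}$ of some size $k$ with $E_j^2=I$. For $v\in\R^{16}$ let $Y(v)=\sum_jv_jE_j$, so that $Y(v)Y(v)'=|v|^2I$.

Take $d=16$, $n=10k$, $Q_0=I$, and let $\mu_0$ be standard normal. Fix $a_0\ne0$ and set
\[
\gamma(u)a=\operatorname{diag}\big(Y(M_ia)Y(M_ia_0)^{-1}\big)_{i=0}^{9}\;u .
\]
Then $\gamma a_0=\id$, so $\zeta_0=0$. The cloud $\pi_0(a)$ is centred normal, with covariance blocks $|M_ia|^2|M_ia_0|^{-2}I$.

The ten forms $|a|^2$ and $a'P_ia$ span a space closed under the bracket, so they generate $\A(0)$ as an algebra. Therefore $r(0)\le10<d$. On the other hand, an element of $G(0)$ commutes with all the $P_i$, so $G(0)=\{I,-I\}$.

Thus there is no mirror and $G_*=\{I\}$. Yet under (N) the labelled path is almost surely lost on every interval $[0,t]$, by Lemma \ref{path}(a). For instance, $A=B=D=0$, $C=I$ and $\sigma=\gamma$ give $h_t=a_0+W(t)$, and hence $J^\nu>J^y$.
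\end{example}

\end{document}
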